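# Least squares is minimax up to one logarithm in every link-invariant model

Claude

*Autonomous unpublished manuscript*

*Least squares regression is studied in models that are closed under nondecreasing transformations of the regression function. For every such model and every design, its worst-case risk exceeds the minimax risk by at most one logarithmic factor, provided the permitted range is at least the noise level. This factor is necessary, already for bivariate isotonic regression. The result yields oracle inequalities for model selection, and the optimal remainder for VC-major classes is identified.*

## 1. Introduction

Suppose that $Y_i=\eta(x_i)+\varepsilon_i$, $i=1,\dots,n$, and that $\eta$ is estimated by a function $\widehat g$ minimizing $\sum_i(Y_i-g(x_i))^2$ over a model $\mathcal G$. Wegkamp (2003) shows that penalized data-splitting performs nearly as well as the best of a list of such estimators. The quality of the final estimate then rests on one question: how much worse is least squares than the best possible estimator for the same model?

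Wegkamp takes the models to be VC-major, meaning that the level sets $\{g>t\}$ form a VC class of some dimension $V$. This property concerns only the order of the values of $g$. It is preserved when $g$ is replaced by $\varphi\circ g$ for a nondecreasing link $\varphi$. We call a model *link invariant* if it is closed under this operation. Examples are:

- isotonic functions on any partially ordered set;
- unimodal and quasi-convex functions;
- monotone single-index and multi-index models;
- arrays that are monotone after unknown permutations of their indices.

Theorem 3.1 of Wegkamp (2003) states a remainder of order $V\log n/n$ for VC-major models. Its proof uses a polynomial covering bound that holds for VC-subgraph classes but not for VC-major classes, and we shall see that the correct order is $(V/n)^{2/3}$. Moreover, as that paper stresses, a distribution-free bound may be far from the actual risk. We therefore compare least squares directly with the minimax risk $R$ of the given model on the given design. Our main result implies that, for every link-invariant model and every design,
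$$
\sup_{\eta\in\mathcal G,\ 0\le\eta\le B}\mathbb E\|\widehat g-\eta\|_n^2\le CR\log\frac{e\sigma^2}{R},\qquad B\ge\sigma. \tag{1.1}
$$
Here the errors are $\mathcal N(0,\sigma^2)$, $R$ is the minimax risk over the same set of functions $\eta$, and $C$ is a numerical constant. No convexity, entropy or dimension condition is imposed.

Nothing like (1.1) holds for general models. The entropy integral of van de Geer (1990) gives optimal rates for small classes, but least squares can lose a power of $n$ in large ones [Birgé and Massart (1993)]. This also happens for convex models [Chatterjee (2014)], including multivariate convex regression [Kur, Gao, Guntuboyina and Sen (2024)]. Kur, Putterman and Rakhlin (2023) trace the loss in convex models to bias.

Optimality, often up to powers of $\log n$, has been proved for several link-invariant models individually. See Zhang (2002) for chains, Chatterjee, Guntuboyina and Sen (2018) and Han, Wang, Chatterjee and Samworth (2019) for grids, and Shah, Balakrishnan, Guntuboyina and Wainwright (2017) for permuted matrices. Deng and Zhang (2020) bound the risk of isotonic estimators on graphs and obtain minimax rates for block estimators on grids.

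The closest general results are those of Han (2021) and Kur, Dagan and Rakhlin (2019). They exploit the good behavior of empirical processes indexed by sets to prove optimality in certain large models, under polynomial entropy conditions. For real-valued regression, this approach bounds the risk by a global supremum over level sets, which is never of smaller order than $n^{-1/2}$. A matching lower bound must then be constructed for each model.

We compute neither rate. The proof rests on the observation that a function with values in $s\mathbb Z$ is the average of its two roundings to $2s\mathbb Z$, and that link invariance keeps both roundings in the model. Perturbations too small to affect the minimax risk can thus be magnified until they do affect it.

Section 2 proves (1.1) as an oracle inequality and shows that it is sharp. Section 3 treats random designs, model selection and VC-major classes.

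## 2. Main result

The design $x_1,\dots,x_n$ is fixed in this section and may contain repetitions. We identify functions with vectors in $\mathbb R^n$, write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, and set $\|g\|_n^2=|g|^2/n$. The letters $c,C$ denote positive numerical constants that may change from line to line. Measurability is assumed throughout.

The errors, which need not be independent, satisfy
$$
\mathbb E\exp\langle u,\varepsilon\rangle\le\exp(\sigma^2|u|^2/2),\qquad u\in\mathbb R^n. \tag{2.1}
$$
Let $\mathcal G\subset\mathbb R^n$ be any nonempty set. A least squares estimator is any $\widehat g\in\mathcal G$ with
$$
|Y-\widehat g|^2\le\inf_{g\in\mathcal G}|Y-g|^2+\sigma^2 .
$$
For $B\ge\sigma$, define
$$
\mathcal M_B=\{\varphi\circ g:\ g\in\mathcal G,\ \varphi:\mathbb R\to[0,B]\text{ nondecreasing}\}
$$
and
$$
D_B=\sigma^{-2}\inf_{\widetilde\eta}\sup_{h\in\mathcal M_B}\mathbb E|\widetilde\eta(h+\sigma\xi)-h|^2 ,
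$$
where $\xi$ is standard normal in $\mathbb R^n$ and $\widetilde\eta$ ranges over all estimators. Thus $\sigma^2D_B/n$ is the Gaussian minimax risk of $\mathcal M_B$. The estimator $\widetilde\eta(y)=y$ and the two-point bound for the constants $0$ and $\sigma/\sqrt n$ show that
$$
c\le D_B\le n. \tag{2.2}
$$

**Theorem 2.1.** *Let $\eta\in\mathbb R^n$, $B\ge\sigma$ and $0<a\le1$. For every $g_0\in\mathcal G$ with $\max_i g_0(x_i)-\min_i g_0(x_i)\le B$,*
$$
\mathbb E\|\widehat g-\eta\|_n^2\le(1+a)\|g_0-\eta\|_n^2+\frac Ca\,\frac{\sigma^2D_B}{n}\log\frac{en}{D_B}.
$$

We discuss the statement before proving it.

If $\mathcal G$ is link invariant, then $\mathcal M_B=\mathcal G\cap[0,B]^n$, and $g_0=\eta$ gives (1.1). The exact least squares estimator uses neither $B$ nor $\sigma$, so it is nearly minimax for all $B\ge\sigma$ at once. The theorem also covers least squares constrained to $[0,B]^n$. For an arbitrary model, it says that using least squares costs at most a logarithm more than not knowing a monotone link.

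In particular, isotonic regression is minimax up to one logarithm on every finite partially ordered set. On the regular grid in dimension $d\ge3$, with $B=\sigma=1$, the minimax risk has order $n^{-1/d}$ [Deng and Zhang (2020)]. Theorem 2.1 then gives the order $n^{-1/d}\log n$, compared with $n^{-1/d}\log^4n$ in Han, Wang, Chatterjee and Samworth (2019).

The logarithm cannot be removed, even when the model is convex and the range is known.

**Theorem 2.2.** *Let $\mathcal G$ be the class of coordinatewise nondecreasing functions on $\mathbb R^2$, or its subclass with values in $[0,1]$. Let the errors be independent $\mathcal N(0,1)$. For infinitely many $n$ there is a design on which the exact least squares estimator satisfies*
$$
\sup_{\eta\in\mathcal M_1}\mathbb E\|\widehat g-\eta\|_n^2\ge c\,\frac{D_1}{n}\log n .
$$

**Proof of Theorem 2.1.** By scaling, take $\sigma=1$. Write $\mathcal M=\mathcal M_B$, $D=D_B$ and $L=\log(en/D)\ge1$. For $0<b\le1$ put
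$$
\Delta_b(\varepsilon)=\sup_{g\in\mathcal G}\{\langle\varepsilon,g-g_0\rangle-b|g-g_0|^2\}.
$$
The definition of $\widehat g$ gives
$$
|\widehat g-\eta|^2\le|g_0-\eta|^2+2b|\widehat g-g_0|^2+2\Delta_b(\varepsilon)+1,
$$
and therefore
$$
(1-4b)|\widehat g-\eta|^2\le(1+4b)|g_0-\eta|^2+2\Delta_b(\varepsilon)+1 .
$$
With $b=a/12$ we obtain
$$
|\widehat g-\eta|^2\le(1+a)|g_0-\eta|^2+3\Delta_{a/12}(\varepsilon)+2. \tag{2.3}
$$
Proposition 2.7 below shows that $\mathbb E\Delta_b(\varepsilon)\le CDL/b$. Together with (2.2), this proves the theorem. □

We keep $\sigma=1$ and this notation. Let $\mathbb B(h,r)$ be the closed Euclidean ball with center $h$ and radius $r$. The Gaussian width $w(T)=\mathbb E\sup_{t\in T}\langle\xi,t\rangle$ is translation invariant. For $\mathcal S\subset\mathcal M$, put
$$
W(\mathcal S,r)=\sup_{h\in\mathcal S}w(\mathcal S\cap\mathbb B(h,r)).
$$

Two standard facts will be used. First, an $r$-Lipschitz function of $\xi$ is sub-Gaussian about its mean with variance factor $r^2$. Hence, if $T=T_1\cup\dots\cup T_N$ lies in a ball of radius $r$, then
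$$
w(T)\le\max_k w(T_k)+r\sqrt{2\log N}. \tag{2.4}
$$
Second, let $S_k^2$ be the sum of the $\min(\lfloor k\rfloor,n)$ largest among $\xi_1^2,\dots,\xi_n^2$. Then $\mathbb ES_k^2\le Ck\log(en/k)$ for $1\le k\le n$. Set
$$
\delta^2=32\max(D,1),
$$
which has the same order as $D$ by (2.2). It follows that
$$
\mathbb ES_k^2\le CDL,\qquad 1\le k\le\delta^2. \tag{2.5}
$$

The first lemma combines Fano's inequality with the monotonicity of local entropy under shrinking. This combination is familiar for convex models; see Neykov (2023).

**Lemma 2.3.** *For every nonempty $\mathcal S\subset\mathcal M$ and every $r>0$,*
$$
W(\mathcal S,r)\le W(\mathcal S,\delta)+4r\delta. \tag{2.6}
$$
*If $\mathcal S\subset(s\mathbb Z)^n$ for some $s\ge1$, then*
$$
W(\mathcal S,r)\le C(r\sqrt D+D\sqrt L). \tag{2.7}
$$

**Proof.** Let $r\ge\delta$ and $h\in\mathcal S$. Suppose that $h_1,\dots,h_N\in\mathcal S\cap\mathbb B(h,r)$, $N\ge2$, have mutual distances greater than $r/2$. The vectors $(\delta/r)h_k$ belong to $\mathcal M$, lie in a ball of radius $\delta$, and are more than $\delta/2$ apart. Fano's inequality gives
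$$
D\ge\frac{\delta^2}{16}\Bigl(1-\frac{\delta^2/2+\log2}{\log N}\Bigr),
$$
so that $\log N\le\delta^2+2\log2\le2\delta^2$.

A maximal separated set thus provides a cover of $\mathcal S\cap\mathbb B(h,r)$ by at most $\exp(2\delta^2)$ balls of radius $r/2$ with centers in $\mathcal S$. By (2.4),
$$
W(\mathcal S,r)\le W(\mathcal S,r/2)+2r\delta .
$$
Iterating until the radius is at most $\delta$ proves (2.6). For $r<\delta$, (2.6) holds by monotonicity.

If $\mathcal S\subset(s\mathbb Z)^n$ with $s\ge1$, two members at distance at most $\delta$ differ in at most $\delta^2$ coordinates. Therefore $W(\mathcal S,\delta)\le\delta\,\mathbb ES_{\delta^2}\le CD\sqrt L$, and (2.7) follows from (2.6). □

In a general model, the minimax risk gives little control of the width at radii below $\delta$. The next lemma obtains this control from link invariance and is the main step.

**Lemma 2.4.** *For every $r>0$,*
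$$
W(\mathcal M,r)\le C(r\sqrt D+DL).
$$

**Proof.** Let $s_0=B/\lfloor B\rfloor\in[1,2)$, $s_j=2^{-j}s_0$ and $\mathcal S_j=\mathcal M\cap(s_j\mathbb Z)^n$. For $j\ge1$ and $h\in\mathcal S_j$, define coordinatewise
$$
h^{\downarrow}=s_{j-1}\lfloor h/s_{j-1}\rfloor,\qquad h^{\uparrow}=s_{j-1}\lceil h/s_{j-1}\rceil .
$$
Both roundings are nondecreasing. They map $[0,B]$ into itself, because $B$ is a multiple of $s_{j-1}$. Hence $h^\downarrow,h^\uparrow\in\mathcal S_{j-1}$. Considering even and odd multiples of $s_j$ separately shows that
$$
h=\tfrac12(h^\downarrow+h^\uparrow).
$$
Each rounding sends adjacent points of $s_j\mathbb Z$ to points at most $2s_j$ apart, so it is $2$-Lipschitz on $\mathcal S_j$. For every $h\in\mathcal S_j$ we conclude that
$$
w(\mathcal S_j\cap\mathbb B(h,\delta))\le\tfrac12w(\mathcal S_{j-1}\cap\mathbb B(h^\downarrow,2\delta))+\tfrac12w(\mathcal S_{j-1}\cap\mathbb B(h^\uparrow,2\delta)).
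$$
By (2.6), restoring the radius has only an additive cost:
$$
W(\mathcal S_j,\delta)\le W(\mathcal S_{j-1},2\delta)\le W(\mathcal S_{j-1},\delta)+8\delta^2. \tag{2.8}
$$

Let $J$ be the least $j\ge0$ with $s_j\le D/n$. Then $J\le CL$. Apply (2.8) $J$ times, and then (2.7) to $\mathcal S_0$. This gives $W(\mathcal S_J,\delta)\le CDL$.

Finally, round each $h\in\mathcal M$ down to $h'\in\mathcal S_J$. Since $h-h'\in[0,D/n]^n$, rounding increases distances by at most $D/\sqrt n\le\sqrt D$, and $\mathbb E\sup_h\langle\xi,h-h'\rangle\le D$. Using (2.6) once more,
$$
W(\mathcal M,r)\le D+W(\mathcal S_J,r+\sqrt D)\le D+CDL+4(r+\sqrt D)\delta .
$$
This proves the lemma. □

A standard peeling argument converts such a bound into the form required in (2.3).

**Lemma 2.5.** *Suppose that $0\in T$ and $w(T\cap\mathbb B(0,r))\le Ar+A'$ for all $r>0$. Then, for $b>0$,*
$$
\mathbb E\sup_{t\in T}\{\langle\xi,t\rangle-b|t|^2\}\le A'+(A^2+C)/b .
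$$

**Proof.** For each integer $k\ge1$, Gaussian concentration gives
$$
\sup_{t\in T,\ |t|\le k/b}\langle\xi,t\rangle\le A'+\frac kb(A+\zeta_k),
$$
where $\mathbb P\{\zeta_k>u\}\le e^{-u^2/2}$ for $u>0$. If $(k-1)/b\le|t|\le k/b$, then $b|t|^2\ge(k^2/2-1)/b$. Since $kA\le A^2+k^2/4$, the supremum in the lemma is at most
$$
A'+\frac1b\Bigl\{A^2+1+\sum_{k\ge1}k(\zeta_k-k/4)^+\Bigr\}.
$$
The expectation of the series is bounded by a numerical constant. □

It remains to control the part of the estimator outside the range of $g_0$. Let $\mathcal H$ consist of the vectors $(g-t)^+$ and $(t-g)^+$ with $g\in\mathcal G$ and $t\in\mathbb R$. Put
$$
\Gamma=\sup_{h\in\mathcal H\setminus\{0\}}\langle\xi,h\rangle^2/|h|^2 .
$$

**Lemma 2.6.** *We have $\mathbb E\Gamma\le CDL$.*

**Proof.** Let $\mathcal A$ be the collection of the index sets $\{g>t\}$ and $\{g<t\}$, and write $\xi(A)=\sum_{i\in A}\xi_i$. Define
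$$
T_j=\max\{|\xi(A)|:\ A\in\mathcal A,\ \#A\le4^j\}.
$$
The set $\mathcal S=\mathcal M\cap\{0,1\}^n$ contains the constants $0$ and $1$. For each $A\in\mathcal A$, it contains $1_A$ or $1-1_A$. Using balls centered at the two constants and the symmetry of $\xi$, we find $\mathbb ET_j\le4W(\mathcal S,2^j)$. Also $\operatorname{Var}T_j\le4^j$. Hence (2.7) gives
$$
4^{-j}\,\mathbb ET_j^2\le C(D+4^{-j}D^2L). \tag{2.9}
$$

Let $j_0\le j_1$ be the least nonnegative integers with $4^{j_0}\ge D$ and $4^{j_1}\ge n$. Given $h\in\mathcal H$, let $t_j$ be its $(4^j+1)$th largest coordinate, with $t_j=0$ if $4^j\ge n$. For $t\ge t_j$, the set $\{h>t\}$ belongs to $\mathcal A$ and has at most $4^j$ elements. From
$$
h=(h-t_{j_0})^++\sum_{j=j_0+1}^{j_1}\int_{t_j}^{t_{j-1}}1_{\{h>t\}}\,dt
$$
we obtain
$$
|\langle\xi,h\rangle|\le|h|S_{4^{j_0}}+\sum_{j=j_0+1}^{j_1}t_{j-1}T_j .
$$
Grouping the ordered coordinates of $h$ by ranks in $(4^{j-1},4^j]$ shows that $\sum_{j\ge0}4^jt_j^2\le\frac43|h|^2$. The Cauchy–Schwarz inequality now yields
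$$
\Gamma\le C\Bigl(S_{4^{j_0}}^2+\sum_{j=j_0+1}^{j_1}4^{-j}T_j^2\Bigr).
$$
Take expectations and apply (2.5) and (2.9), noting that $D\le4^{j_0}\le\delta^2$ and $j_1-j_0\le CL$. □

**Proposition 2.7.** *If $\varepsilon$ satisfies (2.1) with $\sigma=1$, then $\mathbb E\Delta_b(\varepsilon)\le CDL/b$ for $0<b\le1$.*

**Proof.** Let the values of $g_0$ lie in $[m,m+B]$, and let $\bar g$ be $g$ truncated to this interval. Then $\bar g-m$ and $g_0-m$ belong to $\mathcal M$, and
$$
g-g_0=(\bar g-g_0)+(g-m-B)^+-(m-g)^+ .
$$
In each coordinate the nonzero terms on the right have the same sign. Thus $|g-g_0|^2$ is at least the sum of their squared norms, and
$$
\Delta_b(\xi)\le\sup_{g\in\mathcal G}\{\langle\xi,\bar g-g_0\rangle-b|\bar g-g_0|^2\}+\frac{\Gamma}{2b}.
$$
Lemmas 2.4–2.6 prove the claim for $\varepsilon=\xi$.

For the general case we use Theorem 1.1 of van Handel (2025). It states that, for a numerical constant $c_0\ge1$, every centered random vector $\varepsilon$ with $\mathbb P\{|\langle u,\varepsilon\rangle|>t\}\le2e^{-t^2/2}$ for all unit vectors $u$ and all $t\ge0$ satisfies $\mathbb EF(\varepsilon)\le\mathbb EF(c_0\xi)$ for every convex $F:\mathbb R^n\to\mathbb R$. Condition (2.1) implies these hypotheses, and $\Delta_b$ is finite and convex. Therefore
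$$
\mathbb E\Delta_b(\varepsilon)\le c_0\,\mathbb E\Delta_{b/c_0}(\xi), \tag{2.10}
$$
which completes the proof. □

The definition of $D$ entered only through (2.2) and Fano's inequality, so other minimax benchmarks can be substituted. For example, let the $Y_i$ be independent Bernoulli variables with means $\eta(x_i)$, and take $B=1$. After the link $h\mapsto1/4+h/2$, Kullback–Leibler divergences are at most a constant times squared distances. Lemma 2.3 therefore holds, with other numerical constants, when $D/n$ is the minimax risk for binary responses. Consequently (1.1) also holds for binary regression, with $\sigma=1$ and its own minimax risk.

**Proof of Theorem 2.2.** Let $J\ge1$, $K=2^J$ and $M=JK^2$. The design consists of $K$ consecutive units, each with three layers:

- a lower point, repeated $M$ times;
- a middle layer containing, for each $j=0,\dots,J-1$, exactly $K2^{-j}$ distinct points repeated $4^j$ times each;
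- an upper point, repeated $M$ times.

Place the $l$th layer, $l=1,\dots,3K$, on the antidiagonal of the square $(l-1,l)^2$. Monotonicity then means exactly that every value in a layer is at most every value in the next. The multiplicities $m_x$ in a middle layer satisfy
$$
\sum_x m_x\le K^2\le M,\qquad\sum_x\sqrt{m_x}=JK .
$$
Thus $n\le3JK^3$ and $\log n\le CJ$.

We first bound $D_1$. Estimate the lower and upper values in each unit by their sample means. At a middle point, take the median of these two estimates and the sample mean at that point. Let $d_k$ be the difference between the true upper and lower values in unit $k$, so that $\sum_kd_k\le1$.

The error at a middle point $x$ is at most $\min(d_k,|\bar\varepsilon_x|)$ plus the larger of the two endpoint errors, where $\bar\varepsilon_x$ is the mean error at $x$. The expected sum of squared errors in unit $k$ is therefore at most
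$$
6+2K\sum_{j\ge0}\min(2^jd_k^2,2^{-j})\le6+8Kd_k .
$$
Summing over the units gives $D_1\le14K$.

Now let $\eta=(k-\frac12)/K$ throughout unit $k$, and let $Z_x$ be the sum of the errors at the design point $x$. Least squares maximizes
$$
Q(g)=2\langle\varepsilon,g-\eta\rangle-|g-\eta|^2 .
$$
Define $g^*$ by letting $g^*-\eta$ equal $-1/(4K)$ at lower points, $1/(4K)$ at upper points and $\operatorname{sign}(Z_x)/(4K)$ at middle points. This function is isotonic with values in $[0,1]$. Hence
$$
\mathbb EQ(\widehat g)\ge\mathbb EQ(g^*)\ge JK\Bigl(\frac1{\sqrt{2\pi}}-\frac3{16}\Bigr)\ge\frac{JK}5 .
$$

On the other hand, let $e_k$ be the maximum of $|\widehat g(x)-\eta(x)|$ in unit $k$. By monotonicity it is attained at the lower or upper point, so $M\sum_ke_k^2\le|\widehat g-\eta|^2$. Let $U_k$ be the sum of $|Z_x|$ over the distinct points of unit $k$. Then
$$
Q(\widehat g)\le2\sum_ke_kU_k\le2|\widehat g-\eta|\Bigl(\sum_kU_k^2/M\Bigr)^{1/2}.
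$$
Minkowski's inequality gives $(\mathbb EU_k^2)^{1/2}\le JK+2\sqrt M\le3JK$. By the Cauchy–Schwarz inequality,
$$
(JK/5)^2\le36JK\,\mathbb E|\widehat g-\eta|^2 .
$$
Thus $\mathbb E|\widehat g-\eta|^2\ge JK/900\ge cD_1\log n$. □

## 3. Applications

We turn to model selection with a random design. Observe $Y_i=\eta(X_i)+\varepsilon_i$, $i=1,\dots,2n$, where the $X_i$ are independent with common law $P$. The errors are independent of one another and of the covariates, and satisfy (2.1) with $\sigma=1$. The function $\eta$ and all members of the models $\mathcal G_1,\dots,\mathcal G_K$ take values in $[0,1]$. Write $\|\cdot\|$ for the $L_2(P)$ norm.

Compute a least squares estimator $\widehat g_k\in\mathcal G_k$ from the first $n$ observations. Following Wegkamp (2003), let $\widehat k$ minimize
$$
\sum_{i=n+1}^{2n}(Y_i-\widehat g_k(X_i))^2+k .
$$
Let $\bar D_k$ be the expectation of the quantity $D_1$ of Section 2, formed with $\sigma=1$ for the model $\mathcal G_k$ and the design $X_1,\dots,X_n$.

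**Theorem 3.1.** *For $0<a\le1$ there is a constant $C_a$, depending only on $a$, such that*
$$
\mathbb E\|\widehat g_{\widehat k}-\eta\|^2\le\min_{k\le K}\Bigl[(1+a)\inf_{g\in\mathcal G_k}\|g-\eta\|^2+C_a\frac{\Lambda_k+k}{n}\Bigr], \tag{3.1}
$$
*where $\Lambda_k=\bar D_k\log(en/\bar D_k)$.*

The complexity term adapts to the design distribution, although the procedure never evaluates it. Any estimator, however impractical, can be used to bound it.

For instance, suppose that the functions $\varphi\circ g$, with $g\in\mathcal G_k$ and $\varphi$ a link into $[0,1]$, are covered by $N$ brackets $[l,u]$ with $0\le l\le u\le1$ and $\|u-l\|\le\rho$. Least squares over the $N$ lower endpoints shows that $D_1\le C(\max|u-l|^2+\log 2N)$. An exponential moment bound gives $\mathbb E\max|u-l|^2\le2n\rho^2+\log N$. Hence
$$
\bar D_k\le C(n\rho^2+\log2N).
$$
Entropy at a single scale thus takes the place of the entropy integral.

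The next theorem determines what can be said from the VC dimension of the level sets alone. For a model with values in $[0,1]$, link invariance refers to links with values in $[0,1]$. The minimax statements concern $n$ observations with $\mathcal N(0,1)$ errors.

**Theorem 3.2.**

(i) *If $\mathcal G_k$ is VC-major of dimension $V_k\ge1$, then (3.1) also holds with $\Lambda_k=V_k^{2/3}n^{1/3}$.*

(ii) *Let $P$ be uniform on $[0,1)$. For each $V\ge1$, there is a VC-major model of dimension $V$ whose minimax risk is at least $c(V/n)^{2/3}$ for all $n\ge V$.*

(iii) *Let $\mathcal G$ be link invariant, and let $R_n$ be its minimax risk, with the supremum taken over $\eta\in\mathcal G$ and all $P$. If $\mathcal G$ is not VC-major, then $R_n\ge c$. If it is VC-major and the number of values taken by its members is unbounded, then $R_n\asymp n^{-2/3}$. In the remaining case, $c/n\le R_n=O(\log n/n)$. The implied constants may depend on $\mathcal G$.*

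By (ii), no estimator attains the remainder $V\log n/n$ over all VC-major models. Bounds for these classes are given by Giné and Koltchinskii (2006) and Baraud (2016). Related risk bounds appear in Han and Wellner (2018) and Baraud and Maillard (2025). The order in (i) can also be deduced from the comparison of entropy and shattering dimension in Rudelson and Vershynin (2006). We give a direct proof.

**Proof of Theorem 3.1.** Fix $k$ and $g_0\in\mathcal G_k$. Euclidean norms and $\Delta_b$ refer to this model and to $X_1,\dots,X_n$. We bound Wegkamp's desymmetrized process
$$
H=\sup_{g\in\mathcal G_k}\{n\|g-\eta\|^2-(1+a)|g-\eta|^2\}
$$
by symmetrization with an offset, as in Liang, Rakhlin and Sridharan (2015).

Put $f_g=(g-\eta)^2$, and let $X_i'$ be independent copies of the $X_i$. We have
$$
f_g(X_i')-(1+a)f_g(X_i)=\Bigl(1+\frac a2\Bigr)\{f_g(X_i')-f_g(X_i)\}-\frac a2\{f_g(X_i')+f_g(X_i)\}.
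$$
Jensen's inequality and exchangeability give, with independent random signs $\tau_i$,
$$
\mathbb EH\le\mathbb E\sup_g\Bigl\{(2+a)\sum_i\tau_if_g(X_i)-a|g-\eta|^2\Bigr\}.
$$

The contraction inequality states that
$$
\mathbb E\sup_{t\in T}\Bigl\{\sum_i\tau_i\psi_i(t_i)+q(t)\Bigr\}\le\mathbb E\sup_{t\in T}\{\langle\tau,t\rangle+q(t)\}
$$
for bounded $T$, $1$-Lipschitz functions $\psi_i$ and any bounded function $q$ [Ledoux and Talagrand (1991), proof of Theorem 4.12]. Apply it conditionally on the design, noting that $y\mapsto(y-\eta(X_i))^2$ is $2$-Lipschitz on $[0,1]$. Since $\mathbb E\langle\tau,g_0\rangle=0$ and $|g-\eta|^2\ge\frac12|g-g_0|^2-|g_0-\eta|^2$, we get
$$
\mathbb EH\le an\|g_0-\eta\|^2+(4+2a)\,\mathbb E\Delta_{a/(8+4a)}(\tau). \tag{3.2}
$$

Both $\varepsilon$ and $\tau$ satisfy (2.1). Proposition 2.7 and the concavity of $D\mapsto D\log(en/D)$ yield
$$
\mathbb E\Delta_b(\varepsilon)+\mathbb E\Delta_b(\tau)\le C\Lambda_k/b,\qquad0<b\le1. \tag{3.3}
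$$
Combining (2.3), (3.2) and (3.3) gives
$$
\mathbb E\|\widehat g_k-\eta\|^2\le(1+4a)\|g_0-\eta\|^2+\frac{C\Lambda_k}{an}. \tag{3.4}
$$

Finally, Theorem 2.1 of Wegkamp (2003) applies to uniformly bounded candidates and to errors that are independent of the covariates and have bounded sixth moments. With penalties $\lambda_k=k$, it states that
$$
\mathbb E\|\widehat g_{\widehat k}-\eta\|^2\le(1+a)\min_{k\le K}\Bigl(\mathbb E\|\widehat g_k-\eta\|^2+\frac kn\Bigr)+\frac{C_a}n,
$$
where $C_a$ does not depend on $K$. Insert (3.4) and replace $a$ by $a/9$. □

**Proof of Theorem 3.2.** Part (i) rests on the following bound.

**Lemma 3.3.** *Let $\mathcal G$ be VC-major of dimension $V\ge1$, with values in $[0,1]$. On every design, for $g_0\in\mathcal G$ and $r>0$,*
$$
w(\mathcal G\cap\mathbb B(g_0,r))\le C(Vr)^{1/2}n^{1/4}.
$$

**Proof.** Let $\mathcal A$ be a class of subsets of $\{1,\dots,n\}$ with VC dimension at most $d$, where $d\ge1$. Its indicators have Euclidean metric entropy at most $Cd\log(en/u^2)$ at scale $u\le\sqrt n$ [Haussler (1995)]. If all its members have at most $N\le n$ elements, Dudley's entropy integral gives
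$$
\mathbb E\max_{A\in\mathcal A}|\xi(A)|\le C\sqrt{dN\log(en/N)}. \tag{3.5}
$$

We may assume that $r\le\sqrt n$. For $j\ge0$, put
$$
t_j=\frac{2^jr}{\sqrt n},\qquad l_j=t_j(\lfloor g_0/t_j\rfloor-1),\qquad u_j=t_j(\lfloor g_0/t_j\rfloor+2).
$$
Then $l_{j+1}\le l_j\le g_0-t_j$ and $g_0+t_j\le u_j\le u_{j+1}$. Writing $[g]_l^u$ for $g$ truncated to $[l,u]$, we have
$$
g-l_0=\bigl([g]_{l_0}^{u_0}-l_0\bigr)+\sum_{j\ge0}\bigl([g]_{u_j}^{u_{j+1}}-u_j\bigr)-\sum_{j\ge0}\bigl(l_j-[g]_{l_{j+1}}^{l_j}\bigr).
$$

Terms with $t_j>1$ vanish. For the other $j$, the values of $\lfloor g_0/t_j\rfloor$ divide the design into at most $2/t_j$ cells, on each of which $l_j,l_{j+1},u_j,u_{j+1}$ are constant. Each $j$th term is therefore an integral, over an interval of length $3t_j$, of indicators from a class of VC dimension at most $2V/t_j$.

When $|g-g_0|\le r$, these sets have at most $r^2/t_j^2=n4^{-j}$ elements. The initial term satisfies the same bounds with $j=0$. By (3.5), the width is at most
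$$
C\sum_{j\ge0}t_j\sqrt{(V/t_j)\,n4^{-j}(j+1)}\le C\sqrt{Vnt_0},
$$
as claimed. □

With $\Lambda=V^{2/3}n^{1/3}$, we have $(Vr)^{1/2}n^{1/4}\le r\sqrt\Lambda+\Lambda$. Lemmas 3.3 and 2.5, together with (2.10), give (3.3) for this value of $\Lambda$. The rest of the proof of Theorem 3.1 is unchanged, and (i) follows.

For (ii), divide $[0,1)$ into $V$ equal intervals. Let $\mathcal G$ consist of the functions into $[0,1]$ that are nondecreasing on each interval. Its level sets have VC dimension $V$.

Divide each interval into $m=\lceil(n/V)^{1/3}\rceil$ equal cells, and allow the value on its $l$th cell to be either $(l-1)/m$ or $l/m$. All $2^{Vm}$ resulting functions belong to $\mathcal G$. Changing one cell produces Kullback–Leibler divergence $n/(2Vm^3)\le1/2$. Assouad's lemma bounds the minimax risk below by $c/m^2\ge c'(V/n)^{2/3}$.

For (iii), suppose first that $\mathcal G$ is not VC-major. Let $P$ be uniform on $n$ points shattered by its level sets. The indicators of these sets belong to $\mathcal G$, so Assouad's lemma gives $R_n\ge c$.

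Next suppose that $\mathcal G$ is VC-major and its members take arbitrarily many values. Let $P$ be uniform on $m=\lceil n^{1/3}\rceil$ points at which some member takes distinct values. By link invariance, the construction in (ii) is available with $V=1$. This gives the lower bound, and (3.4) with $\Lambda=V^{2/3}n^{1/3}$ gives the upper bound.

Finally, suppose that the dimension is at most $V$, with $V\ge1$, and that every member takes at most $m$ values. By Sauer's lemma, on any design $\mathcal G$ lies in a union of at most $(n+1)^{mV}$ linear spaces of dimension at most $m$. By (2.4),
$$
w(\mathcal G\cap\mathbb B(g_0,r))\le Cr\sqrt{mV\log(n+1)} .
$$
Lemma 2.5 and (2.10) then give (3.4) with $\Lambda=mV\log(n+1)$. The constant functions provide the lower bound $c/n$. □

Moment conditions can be avoided by changing the loss. Consider a fixed design, a model $\mathcal G\subset[0,1]^n$ containing $\eta$, and independent errors with median zero and densities at least $\kappa>0$ on $[-1,1]$. The losses $\ell_i(g)=|Y_i-g(x_i)|-|\varepsilon_i|$ are $1$-Lipschitz in $g(x_i)$, and $\sum_i\mathbb E\ell_i(g)\ge\kappa|g-\eta|^2$. A least absolute deviation estimator $\check g$ therefore satisfies
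$$
\frac\kappa2|\check g-\eta|^2\le\sup_{g\in\mathcal G}\Bigl\{\sum_i(\mathbb E\ell_i(g)-\ell_i(g))-\frac\kappa2|g-\eta|^2\Bigr\}.
$$
Symmetrization and contraction bound the expectation of the right side by $2\mathbb E\Delta_{\kappa/4}(\tau)$, with $g_0=\eta$. Proposition 2.7 gives
$$
\mathbb E\|\check g-\eta\|_n^2\le\frac C{\kappa^2}\,\frac{D_1}n\log\frac{en}{D_1},
$$
where $D_1$ is formed with $\sigma=1$. In every link-invariant model with values in $[0,1]$, the Gaussian minimax risk is thus attained up to one logarithm even with standard Cauchy errors.
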